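# Approximate Graph Propagation on Weighted Dynamic Graphs: The Trade-off $t^aq^b=1/\delta$

Claude

*Autonomous unpublished manuscript*

## Abstract

*Approximate Graph Propagation* (AGP) estimates the entries of $\sum_i w_i(D^{-a}AD^{-b})^ix$ that exceed a threshold $\delta$. On unweighted undirected graphs, Zhao et al. answer such queries in $\tilde O(Z/\delta)$ time, where $Z$ is the total propagated mass. Their index has linear size and $O(1)$ amortized update time, but edge weights can make every update take linear time.

We show that the normalization exponents $a$ and $b$ are also the exponents of a trade-off between the index and the query. For every $t\ge1$ we give an index for directed graphs with polynomially bounded integer weights. On top of the adjacency lists, it takes $\tilde O(nt)$ space and construction time and $\tilde O(t)$ time per update. It answers a query in $\tilde O(Z/\delta+q)$ time whenever $t^aq^b\ge1/\delta$, with $a,b,w,x,\delta$ given on the fly. These bounds hold in expectation against an oblivious adversary. The notation $\tilde O$ hides polynomials in $\log n$, a fixed hop bound and the inverse relative error.

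The exponents are unconditionally optimal for preprocessing time, and also for index size when queries cannot read in-neighbor lists. They are optimal for update time unless triangles in graphs of maximum degree $d$ can be detected in $\tilde O(nd^{2-\Omega(1)})$ time. Finally, the same trade-off gives output-sensitive one-hot queries on unweighted undirected graphs, for fixed $w$ and $a+b=1$. There it is optimal under the Orthogonal Vectors conjecture for update times polynomially below $1/\delta$.

## 1 Introduction

Personalized PageRank (PPR), heat kernel PageRank and the propagation step of many graph neural networks (GNNs) are instances of one equation, identified by Wang et al. [2]:

$$\pi=\sum_{i\ge0}w_i\,(D^{-a}AD^{-b})^i\,x. \tag{1}$$

Here $A$ and $D$ are the adjacency and degree matrices, and $a,b,w,x$ select the model. The state of the art (SOTA) for changing graphs is *AGP-Dynamic*, by Zhao et al. [1]. It accepts the parameters at query time and has $O(1)$ amortized update time. Its query time is $\tilde O(Z/\delta)$, where $Z$ is defined in Section 2.

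**SOTA's Limitation 1: Unit Weights.** AGP-Dynamic relies on the fact that a degree cannot double without many updates. The knowledge graphs that motivate [1] usually have directed and weighted edges. In a weighted graph one update can double a degree, and AGP-Dynamic then visits the whole neighborhood.

**SOTA's Limitation 2: A Full Index.** The algorithms of [1, 2] arrange every edge by the degree of an endpoint. They read the entire graph and keep $\Theta(m)$ words of index, however large $\delta$ is. To our knowledge, it was not known how much of this work is needed.

Both limitations lead to the same question. If each vertex does only $t$ units of work for the index, how much extra work $q$ must a query do? Our answer is

$$t^a\,q^b=1/\delta. \tag{2}$$

**Table 1: The trade-off in common models.**

| Model | $(a,b)$ | Condition | $t$ for query time $\tilde O(Z/\delta)$ |
|---|---|---|---|
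| PPR, heat kernel PageRank | $(0,1)$ | $q\ge1/\delta$ | $1$ |
| GNN propagation | $(\frac12,\frac12)$ | $tq\ge1/\delta^2$ | $1/\delta$ |
| Single-target PPR | $(1,0)$ | $t\ge1/\delta$ | $1/\delta$ |

Our contributions are as follows.

- **An Algorithm for the Whole Trade-off.** *AGP-Split* attains (2) on weighted directed graphs against an oblivious adversary (Theorem 1). Only $t$, the hop bound and the relative error are fixed in advance. With $t=1/\delta$ it keeps the query time of [1] for all $(a,b)$ at once, up to logarithmic factors. Its update time is then $\tilde O(1/\delta)$ and its index has size $\tilde O(n/\delta)$, whatever the degrees are.
- **Unconditional Lower Bounds.** Given unsorted adjacency lists, the exponents in (2) are optimal for preprocessing time, already on unweighted undirected graphs. They are optimal for index size on unweighted directed graphs whose in-neighbor lists are unavailable to queries (Theorem 2).
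- **A Conditional Lower Bound on Updates.** Better exponents for the update time on weighted undirected graphs would polynomially speed up triangle detection in arbitrarily sparse graphs (Theorem 3). Barring that, constant update time with query time $\tilde O(Z/\delta)$ is impossible on weighted graphs for every $b<1$.
- **Output-Sensitive Queries.** In the graph model of [1], take $a+b=1$, fixed $w$ and one-hot $x$. Update time $\tilde O(t)$ then allows query time $\tilde O(K+q)$, where $K$ counts only the entries near or above $\delta$. For $t$ polynomially below $1/\delta$, the Orthogonal Vectors (OV) conjecture rules out better exponents, already for two-hop propagation with a small constant relative error (Theorems 4 and 5).

**Earlier Work and Techniques.** Our bucketed subset sampling comes from [1, 2], which extend the single-target algorithm of [3]. Storing sampled in-edges goes back to SimRank fingerprints [4]. Stahlke [5] used Hölder's inequality to combine forward and backward path distributions for a single matrix entry. Assigning each path to one of several samplers is an idea from multiple importance sampling [6]. Our algorithm adds a rule that splits walks between fresh samples and stored edges, and an analysis of branching through the stored edges.

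The tight PPR bounds of [7, 8] assume no index. Dynamic PageRank indexes [9, 10, 11] store random walks, and we use them in Section 7. Banihashem et al. [12] maintain the propagation of a fixed signal on unweighted graphs with degree-normalized error. Peng et al. [13] prove conditional hardness for dynamic stationary distributions. We know of no earlier trade-off for (1) in terms of $a$ and $b$.

## 2 Preliminaries

### 2.1 Problem Definition

Let $G=(V,E)$ be a directed graph with $n$ vertices, $m$ edges and no parallel edges. Each edge has an integer weight $A_e\in[1,n^{O(1)}]$. An undirected edge is a pair of opposite edges. Let $d^+_u$ and $d^-_u$ be the weighted out-degree and in-degree of $u$, both written $d_u$ in undirected graphs. For $e=(u,v)$, put

$$M_e=\frac{A_e}{(d^-_v)^a(d^+_u)^b},\qquad P_e=\frac{A_e}{d^+_u},\qquad Q_e=\frac{A_e}{d^-_v}.$$

The matrix $M$ has $M_e$ in row $v$ and column $u$. On undirected graphs it equals $D^{-a}AD^{-b}$.

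A **query** consists of $a,b\in[0,1]$ with $a+b\ge1$, probability vectors $(w_0,\dots,w_L)$ and $x$, and a threshold $\delta\in(0,1)$. Define

$$\pi=\sum_{i=0}^Lw_iM^ix,\qquad Y_i=\sum_{j\ge i}w_j,\qquad Z=\sum_{i=0}^LY_i\|M^ix\|_1 .$$

This is the quantity $Z$ of [1] with the term $i=0$ included, so $Z\ge1$.

The answer $\hat\pi$ is returned as a list of nonzero entries. It is a **$(\delta,c)$-approximation** if $|\hat\pi(v)-\pi(v)|\le c\,\pi(v)$ whenever $\pi(v)>\delta$, where $c\in(0,1)$. It is **strong** if $|\hat\pi(v)-\pi(v)|\le c\max\{\pi(v),\delta\}$ for every $v$.

An **update** inserts, deletes or reweights one edge. The adversary is oblivious, meaning that the operations do not depend on our random choices. We assume unit-cost real arithmetic and random numbers, and that a vertex can be drawn from $x$ in $\tilde O(1)$ time. The notation $\tilde O$ hides polynomials in $L$, $1/c$ and $\log n$.

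The **graph store** returns degrees and draws an out-edge according to $P$ in $\tilde O(1)$ time. Given $v$ and $\lambda\ge1$, it also samples each in-edge of $v$ independently with probability $\min\{1,\lambda Q_e\}$, in $\tilde O(\lambda)$ expected time. For unweighted graphs, plain adjacency arrays suffice. For weighted graphs, we keep out-edges in search trees with subtree sums and in-edges in power-of-two weight buckets, at $\tilde O(1)$ cost per update. The store is not counted as part of the index.

For a walk $\gamma$, let $|\gamma|$ be its length and $\gamma_0$ its first vertex. Let $M(\gamma)$, $P(\gamma)$ and $Q(\gamma)$ be the products over its edges. Then $\pi(v)$ is the sum of

$$\phi(\gamma)=w_{|\gamma|}\,x(\gamma_0)\,M(\gamma)$$

over the walks that end at $v$.

**Fact 1.**

1. $M(\gamma)\le Q(\gamma)^aP(\gamma)^b\le(1-b)Q(\gamma)+bP(\gamma)$.
2. Every entry of $M^i$ is at most $1$.
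3. In an undirected graph, let $P^i(u,v)$ be the probability that an $i$-step random walk from $u$ ends at $v$. Then $d_uP^i(u,v)=d_vP^i(v,u)$. Also $(M^i)_{vu}\le(d_u/d_v)^{1-b}P^i(u,v)$, with equality if $a+b=1$.

*Proof.* The first inequality uses $A_e\le A_e^{a+b}$. The second uses $a\ge1-b$ and the weighted AM–GM inequality.

The $P$-weights of the $i$-step walks leaving a vertex sum to at most 1. So do the $Q$-weights of those entering a vertex. Hence part 1 implies part 2.

For part 3, the identity is reversibility. Lowering $a$ to $1-b$ can only increase $M_e$, and the degree factors then telescope. ∎

By part 2, moving a tail of weight $c\delta$ onto $w_L$ changes each entry by at most $c\delta$. The models of [1] therefore need only $L=O(\log(1/\delta))$.

### 2.2 The State-of-the-Art Algorithm

The algorithms of [1, 2] push mass from $u$ along an edge $e=(u,v)$ with probability proportional to $M_e$. To avoid scanning its list, $u$ keeps its neighbors in buckets by degree. AGP-Dynamic moves $v$ between buckets only when $d_v$ changes by a factor of two.

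Now give $v$ one extra edge whose weight alternates between 1 and $4n$, while its other edges have unit weight. Every change moves $v$ in the buckets of all its neighbors. Stale buckets do not solve this: either $u$ undersamples a neighbor whose degree has dropped, or it wastes time on neighbors whose degrees have grown.

## 3 Our AGP-Split Algorithm

**Theorem 1.** *Fix $t\ge1$, $L\ge1$ and $c\in(0,1)$. Given the graph store, there is an index with the following guarantees against an oblivious adversary.*

- *Its expected size and construction time are $\tilde O(nt)$.*
- *Each update takes $\tilde O(t)$ expected time, without amortization.*
- *For every query with at most $L$ hops and every $q\ge1$ with $t^aq^b\ge1/\delta$, it returns a strong $(\delta,c)$-approximation with high probability, in $\tilde O(Z/\delta+q)$ expected time.*

*Queries do not read in-neighbor lists.*

For $b>0$ every threshold is supported, with $q=\max\{1,(\delta t^a)^{-1/b}\}$. For $b=0$ the condition is $t\ge1/\delta$. Sections 3–5 prove the theorem.

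### 3.1 The Index

Put

$$\lambda=\lceil60Lt/c^2\rceil,\qquad p_e=\min\{1,\lambda Q_e\}.$$

A **layer** contains each edge $e$ independently with probability $p_e$. One copy of the index consists of independent layers $H_1,\dots,H_L$. We keep $\Theta(\log n)$ independent copies.

A sampled edge $e=(u,v)$ is stored at its tail $u$, in the bucket labelled

$$\big(\lfloor\log_2(A_e/p_e)\rfloor,\ \lfloor\log_2d^-_v\rfloor\big).$$

Its head $v$ keeps a pointer to it. Each vertex has $O(\log^2n)$ buckets per layer, and only nonempty buckets are stored.

Each head contributes at most $\lambda$ edges per layer in expectation. This gives the size and construction time in Theorem 1.

### 3.2 Splitting the Walks

The following classes depend on the query, but not on the random layers.

- An edge is **steep** if $M_e>P_e$. It is **hidden** if it is steep and $p_e<1$.
- A walk $\gamma$ is **direct** if it contains a hidden edge and $M(\gamma)\le\delta q\,P(\gamma)$. Every other walk is **indexed**.

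An edge that is not steep can be handled by sampling from $P$ and rejecting. A steep edge with $p_e=1$ is in every layer. Thus only hidden edges make the result depend on the layers. The next lemma is where (2) arises.

**Lemma 1.**

1. *If $e$ is hidden, then $Q_e<1/\lambda$ and $M_e/p_e\le1/\lambda$.*
2. *If $t^aq^b\ge1/\delta$, every indexed walk $\gamma$ with a hidden edge satisfies $M(\gamma)\le\delta t\,Q(\gamma)$.*

*Proof.* For part 1, we have $p_e=\lambda Q_e<1$. Fact 1 gives $M_e\le\max\{P_e,Q_e\}$, so a steep edge has $M_e\le Q_e$.

For part 2, abbreviate the three weights of $\gamma$ by $M,P,Q$. The hidden edge gives $Q\le1/t$. The walk is not direct, so $P<M/(\delta q)$. If also $Q<M/(\delta t)$, then

$$M\le Q^{a+b-1}\,Q^{1-b}P^b<t^{-(a+b-1)}\Big(\frac M{\delta t}\Big)^{1-b}\Big(\frac M{\delta q}\Big)^b=\frac{M}{\delta\,t^aq^b}\le M,$$

a contradiction. ∎

### 3.3 Performing Queries

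Put $N_1=\lceil30q/c^2\rceil$ and $N_2=\lceil90(L+1)/(c^2\delta)\rceil$.

**Algorithm 1: AGP-Split, on one copy of the index.**

1. *Direct walks.* Repeat the following $N_1$ times. Draw a start from $x$ and a length from $w$, and walk according to $P$. Discard the walk if it gets stuck. If the resulting walk $\gamma$ is direct, add $M(\gamma)/(N_1P(\gamma))$ to $\hat\pi_1$ at its last vertex.
2. *Indexed walks.* Draw $N_2$ particles independently from $x$. They form generation 0. For $h=1,\dots,L$, as long as $Y_h>0$, put $y_h=Y_h/Y_{h-1}$. Each particle of generation $h-1$, located at a vertex $u$, does the following independently.
   - (a) It draws one out-edge $e$ according to $P$, if there is one. If $e$ is not steep, it sends a child along $e$ with probability $y_hM_e/P_e$.
   - (b) For each steep out-edge $e\in H_h$, it independently sends a child along $e$ with probability $y_hM_e/p_e$.
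3. Each particle has a walk, namely the path of its ancestors. If that walk is indexed and has length $h$, add $w_h/(N_2Y_h)$ to $\hat\pi_2$ at the particle's vertex.
4. Return $\hat\pi_1+\hat\pi_2$.

The final answer is the entrywise median over all copies.

The probabilities in step 2 are at most 1, by the definition of steepness, Fact 1 and Lemma 1. Unlike the residues of [1, 2], particles at the same vertex are not merged. Each carries the ratio $M(\gamma)/P(\gamma)$ and a bit recording whether it has crossed a hidden edge. These two values determine the class of its walk.

## 4 Theoretical Analysis

Let $H=(H_1,\dots,H_L)$. Define

$$\tilde M_{h,e}=\begin{cases}M_e\,\mathbf 1[e\in H_h]/p_e&\text{if $e$ is hidden,}\\ M_e&\text{otherwise.}\end{cases}$$

For a walk with edges $e_1,\dots,e_i$, let $\tilde M(\gamma)=\prod_h\tilde M_{h,e_h}$. Given $H$, the expected number of particles with walk $\gamma$ is

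$$\nu(\gamma)=N_2\,Y_{|\gamma|}\,x(\gamma_0)\,\tilde M(\gamma). \tag{3}$$

Different steps use independent layers, so $\mathrm E[\tilde M(\gamma)]=M(\gamma)$. Hence $\hat\pi_2(v)$ is unbiased for the sum of $\phi$ over the indexed walks ending at $v$. Likewise, $\hat\pi_1(v)$ is unbiased for the sum over the direct walks. Therefore $\mathrm E[\hat\pi_1(v)+\hat\pi_2(v)]=\pi(v)$.

### 4.1 Query Running Time Analysis

**Lemma 2.** *Algorithm 1 takes $\tilde O(Z/\delta+q)$ expected time.*

*Proof.* Step 1 takes $\tilde O(q)$ time. By (3), generation $h$ has expected size $N_2Y_h\|M^hx\|_1$, so the expected number of particles is $N_2Z$. Steps 2(a) and 3 cost $\tilde O(1)$ per particle.

Consider step 2(b). From a bucket's label and from $a$, $b$ and the current $d_u^+$, we can compute an upper bound $B$ on $M_e/p_e$. It is within a factor of 4 for every edge of the bucket. Propose each edge with probability $\min\{1,y_hB\}$, skipping ahead by geometric variates. Reject proposed edges that are not steep, and thin the others to the required probability.

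This costs $\tilde O(1)$ per particle and per proposal. Given $H_h$, a particle at $u$ makes at most $4y_h\sum M_e/p_e$ proposals in expectation, where the sum is over the out-edges of $u$ in $H_h$.

The layer $H_h$ is independent of generation $h-1$. Averaging over it gives $4y_h\sum M_e$, now summed over all out-edges of $u$. Generation $h-1$ thus makes at most $4N_2Y_h\|M^hx\|_1$ proposals in expectation. Summing over $h$ gives $4N_2Z$. ∎

### 4.2 Variance and Error Bound

Fix $v$, and let $\Gamma$ be the set of indexed walks ending at $v$. Put

$$S=\mathrm E[\hat\pi_2(v)\mid H]=\sum_{\gamma\in\Gamma}w_{|\gamma|}\,x(\gamma_0)\,\tilde M(\gamma).$$

Suppose that $\gamma$ has edges $e_1,e_2,\dots$. Let $J$ be the set of steps at which $\gamma$ and another walk $\gamma'$ use the same hidden edge. All other sampling indicators are independent, so

$$\mathrm E[\tilde M(\gamma)\tilde M(\gamma')]=M(\gamma)M(\gamma')\prod_{h\in J}\frac1{p_{e_h}}. \tag{4}$$

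We bound the variance due to the layers first, and then the variance due to the particles.

**Lemma 3.** $\mathrm{Var}[S]\le(2L\delta t/\lambda)\,\pi(v)$.

*Proof.* By (4), pairs with $J=\emptyset$ have covariance zero. Therefore

$$\mathrm{Var}[S]\le\sum_{\gamma\in\Gamma}\phi(\gamma)\sum_{J\ne\emptyset}\ \sum_{\gamma'}\phi(\gamma')\prod_{h\in J}\frac1{p_{e_h}}.$$

Here $J$ ranges over sets of steps at which $\gamma$ uses a hidden edge. The walk $\gamma'$ ranges over the members of $\Gamma$ that use $e_h$ at step $h$ for all $h\in J$.

Each such $\gamma'$ is indexed and contains a hidden edge. Lemma 1 gives $\phi(\gamma')\le w_{|\gamma'|}\,\delta t\,Q(\gamma')$.

For a fixed length, $Q(\gamma')$ is the probability of $\gamma'$ under the backward random walk from $v$. That walk uses the prescribed edges at the prescribed steps with probability at most $\prod_{h\in J}Q_{e_h}$.

Since $Q_{e_h}/p_{e_h}=1/\lambda$ and $\sum_iw_i=1$, the innermost sum is at most $\delta t\,\lambda^{-|J|}$. Finally, $\lambda\ge L$ gives

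$$\sum_{J\neq\emptyset}\lambda^{-|J|}\le(1+1/\lambda)^L-1\le2L/\lambda.\qquad∎$$

**Lemma 4.** $\mathrm E\big[\mathrm{Var}[\hat\pi_2(v)\mid H]\big]\le\big(3(L+1)/N_2\big)\,\pi(v)$.

*Proof.* Consider a particle whose walk $\beta$ has length $h$. Given $H$, the expected amount that it and its descendants add at $v$ is

$$F(\beta)=\frac1{N_2Y_h}\sum_{\sigma:\ \beta\sigma\in\Gamma}w_{h+|\sigma|}\,\tilde M(\sigma).$$

The continuation $\sigma$ uses the layers $H_{h+1},H_{h+2},\dots$.

Condition on $H$ and reveal the generations one at a time. The conditional expectations of $\hat\pi_2(v)$ form a martingale. Its increment at generation $h$ is the sum of $F$ over that generation, minus the conditional mean of this sum.

A generation is produced by independent trials, each creating at most one particle. So the conditional variance of the increment is at most the expected sum of $F^2$ over the generation. It follows that

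$$\mathrm{Var}[\hat\pi_2(v)\mid H]\le\sum_\beta\nu(\beta)F(\beta)^2. \tag{5}$$

We claim that

$$\mathrm E[F(\beta)^2]\le\frac3{N_2}\,\mathrm E[F(\beta)]. \tag{6}$$

Expand the square over pairs $\sigma,\sigma'$ and apply (4) to the continuations. Fix $\sigma$, a possibly empty set $J$ of its hidden steps, and the length of $\sigma'$.

A continuation $\sigma'$ that agrees with $\sigma$ on $J$ consists of the prescribed edges and $|J|+1$ segments. Each segment has prescribed endpoints and length. By Fact 1(2), the $M$-weights of the choices for a segment sum to at most 1. By Lemma 1(1), each prescribed edge contributes $M_e/p_e\le1/\lambda$.

Summing over $J$ gives at most $(1+1/\lambda)^L\le3$. Summing over the length of $\sigma'$ uses $\sum_{i\ge h}w_i=Y_h$. This proves (6).

The variables $\nu(\beta)$ and $F(\beta)$ depend on disjoint sets of layers, so they are independent. For each $h$, equation (3) gives

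$$\sum_{|\beta|=h}\mathrm E[\nu(\beta)]\,\mathrm E[F(\beta)]=\sum_{\gamma\in\Gamma,\ |\gamma|\ge h}\phi(\gamma)\le\pi(v).$$

Take expectations in (5), apply (6), and sum over the $L+1$ values of $h$. ∎

Each trial in step 1 adds at most $\delta q/N_1$, so $\mathrm{Var}[\hat\pi_1(v)]\le(\delta q/N_1)\pi(v)$. By our choices of $N_1$, $\lambda$ and $N_2$, this bound and those of Lemmas 3 and 4 are each at most $c^2\delta\,\pi(v)/30$.

Steps 1 and 2 are independent. The law of total variance gives

$$\mathrm{Var}[\hat\pi_1(v)+\hat\pi_2(v)]\le c^2\delta\,\pi(v)/10.$$

By Chebyshev's inequality, the error exceeds $c\max\{\pi(v),\delta\}$ with probability at most $1/10$. The median over $\Theta(\log n)$ copies is therefore a strong approximation with high probability.

## 5 AGP on Dynamic Graphs

**Performing Updates.** When an edge $(u,v)$ changes, first update the store. Then, in every layer, remove the sampled in-edges of $v$ and draw them afresh.

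The sampling probability and the bucket label of an edge depend only on its own weight and on the in-degree of its head. They do not depend on $d_u^+$, which queries read from the store. Only the in-edges of $v$ are affected by the update.

After the update, the index therefore has exactly the distribution of a newly built index. In expectation, each layer loses at most $\lambda$ edges and gains at most $\lambda$ edges. The expected update time is $\tilde O(t)$. This completes the proof of Theorem 1. ∎

## 6 Lower Bounds

Fix constants $a,b$ as in Section 2. Fix also constants $\tau\ge0$ and $\rho\ge1$ with

$$a\tau+b\rho<1,$$

and put $t=\delta^{-\tau}$ and $q=\delta^{-\rho}$. Requiring $\rho\ge1$ loses nothing, because $Z/\delta\ge1/\delta$. Fix any weights with $w_1=\Omega(1)$ and $L=O(\log(1/\delta))$, such as those of PPR or the heat kernel with constant parameters.

Call a data structure **fast** if, for every sufficiently small $\delta$ and every one-hot $x$:

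- a query takes $\tilde O(Z/\delta+q)$ expected time;
- each entry above $\delta$ appears in the output list with probability at least $2/3$.

This is weaker than the guarantee of Theorem 1. The data structure may also know $a,b,w,\delta$ in advance.

We have $\tau<\rho$, since otherwise $a\tau+b\rho\ge\rho\ge1$. Choose $\tau<\tau'<\rho<\rho'$ with $a\tau'+b\rho'<1$. Let $k=\Theta(\delta^{-\tau'})$ and $\ell=\Theta(\delta^{-\rho'})$ be powers of two. For small $\delta$, the ratios $k/t$, $\ell/q$ and $\ell/k$ are positive powers of $1/\delta$, up to constant factors. Moreover,

$$w_1(k+1)^{-a}\ell^{-b}>\delta. \tag{7}$$

### 6.1 Preprocessing Time and Index Size

Here the graph is static and its vertex set is known. A **probe** returns a degree, an entry of an adjacency list, or whether a pair is an edge. The lists are in arbitrary order.

**Theorem 2.**

1. *On unweighted undirected graphs, no fast data structure makes $\tilde O(nt)$ expected probes during preprocessing, even with unlimited memory.*
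2. *On unweighted directed graphs, suppose that queries cannot probe in-neighbor lists. Then no fast data structure has an index of $\tilde O(nt)$ expected bits, even with unlimited preprocessing.*

*Proof.* We hide a few low-degree neighbors in long lists by swapping edges, a device also used in [7, 8].

**The graphs.** Put $r=\ell/k$. Let $U$ be the disjoint union of $U_1,\dots,U_k$, each of size $r$. Add vertices $v_i,v_i'$ for $i\le\ell$ and $g_j$ for $j\le k$. Thus $n=\Theta(\ell)$. Draw independent uniform variables $z_{ij}\in U_j$, and define the lists as follows.

- For $u\in U_j$, the $i$-th neighbor of $u$ is $v_i$ if $z_{ij}=u$, and $v_i'$ otherwise.
- The $j$-th neighbor of $v_i$ is $z_{ij}$.
- The list of $v_i'$ is $U$ in a fixed order, with each $z_{ij}$ replaced by $g_j$.
- The list of $g_j$ is $v_1',\dots,v_\ell'$.

Each $v_i$ has degree $k$, and every other vertex has degree $\ell$. Each probe depends on at most one variable.

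There are exactly $k\ell$ adjacent pairs $(u,v_i)$ with $u\in U$. By (7), the query with $x=e_u$ must list such a $v_i$ with probability at least $2/3$. We let each query also probe the pair $(u,v_i)$ for every $v_i$ that it lists. This at most doubles its cost.

By Fact 1(3),

$$\|M^he_u\|_1\le1+r\sum_iP^h(u,v_i)\qquad\text{and}\qquad\sum_{u\in U}P^h(u,v_i)\le\frac1r.$$

So the average of $Z$ over $u\in U$ is at most $2(L+1)$. Let $\bar q$ be the expected number of probes per query, averaged over $u$ and over the graph. Then $\bar q=\tilde O(q)=o(\ell)$. Every query below starts from the freshly built index.

**Part 1.** Let each probe reveal the whole variable on which it depends. Suppose preprocessing reveals $B$ variables in expectation. Each accounts for one adjacent pair.

A variable first revealed during the query from $u$ is uniform in its block, given everything seen before. It equals $u$ with probability at most $1/r$. Summing over the $\ell$ queries,

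$$\tfrac23k\ell\le B+\ell\bar q/r=B+k\bar q.$$

Hence $B=\Omega(k\ell)=\Omega(nk)$, which is not $\tilde O(nt)$.

**Part 2.** Keep only the edges incident to $U$, directed away from $U$. All degrees are still fixed, and (7) still applies. The average of $Z$ is at most

$$1+k^{1-a}\ell^{-b}+\ell^{1-b}(\ell/2)^{-a}\le4,$$

so again $\bar q=o(\ell)$. Every informative probe is now a test of the form "is $z_{ij}=u$?". We use a counting argument in the style of Yao [14].

Run all $\ell$ queries, and call a variable *found* once a test on it succeeds. Omit later tests on found variables. At most $k\ell$ variables are found, and at least $\frac23k\ell$ are found in expectation. So at least $f=\lceil k\ell/3\rceil$ are found with probability at least $1/2$.

Let $B$ now be the expected number of index bits. By Markov's inequality, the following hold together with probability at least $0.3$:

- at least $f$ variables are found;
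- at most $T=\lfloor10\ell\bar q\rfloor$ tests are made;
- the index has at most $10B$ bits.

Fix the algorithm's random choices so that this remains true over the choice of the graph.

For a fixed index string, the run up to the $f$-th successful test is determined by the positions of the successes. Each such run fixes $f$ variables. The probability of finding $f$ variables within $T$ tests is therefore at most

$$\binom Tf r^{-f}\le\Big(\frac{30e\,\bar q}{\ell}\Big)^f\le2^{-f}.$$

A union bound over index strings gives $0.3\le2^{10B+1-f}$. Hence $B=\Omega(nk)$. ∎

Theorem 1 works within the access restrictions of both parts, so the exponents match. With in-neighbor probes, the task in part 2 becomes a form of function inversion, for which nontrivial time–space trade-offs exist [15]. We make no claim about index size in that setting.

### 6.2 Update Time

A triangle in a graph of maximum degree $d$ can be found in $O(nd^2)$ time. Fast matrix multiplication helps on dense graphs, and the recent algorithm of [16] helps on lopsided ones. We know of no polynomial improvement when $d=n^\epsilon$ for small $\epsilon$. Hardness assumptions of this kind are studied in [17]. Our reduction uses on/off switches in the manner of [18, 19].

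**Theorem 3.** *Suppose that a fast data structure for weighted undirected graphs can be initialized on an edgeless graph in $\tilde O(nt)$ time and has $\tilde O(t)$ expected amortized update time. Then there is a constant $\eta>0$ such that, for every $d$, triangles in $n$-vertex graphs of maximum degree $d$ can be detected in randomized time $\tilde O(nd^{2-\eta})$.*

*Proof.* Let $G_0$ be the input graph. We may assume that $d$ exceeds a large constant. Take $\delta=d^{-1/(3\rho')}$. Then $k\le\ell\le\sqrt d$, and both $t/k$ and $q/\ell$ are $O(d^{-\eta})$ for a constant $\eta\in(0,1/2)$.

**The graph.** For each vertex $y$ of $G_0$, partition its neighbors into at most $\lceil d/\ell\rceil$ groups of size at most $\ell$. Create a *row* vertex for each group. Separately, partition the neighbors into at most $\lceil d/k\rceil$ groups of size at most $k$, and create a *column* vertex for each.

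For each ordered adjacent pair $(y,y')$, add a unit edge from the row of $y$ containing $y'$ to the column of $y'$ containing $y$.

Attach a private leaf to each column. The column is *on* if this edge has weight 1, and *off* if it has weight $k\ell$. Initially all columns are off. Building this graph by insertions takes $\tilde O(ndt)=\tilde O(nd^{3/2})$ expected time.

**The operations.** For each vertex $z$ of $G_0$:

1. Turn on all columns of the neighbors of $z$.
2. Query $x=e_u$ for each row $u$ of each neighbor of $z$.
3. Turn those columns off again.

Call a query *positive* if $u$ is adjacent to a column that is on. A positive query occurs for $z$ exactly when $z$ lies in a triangle. By (7), such a column has $\pi$-value above $\delta$.

**Negative queries are cheap.** If $u$ has only off neighbors, a random walk from $u$ first enters an off column. At each later step it leaves the pair formed by this column and its leaf with probability at most $1/\ell$.

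The ratio $d_u/d_v$ is at most 1 for $v$ in this pair, and at most $\ell$ for every $v$ that the walk can reach. Fact 1(3) gives $\|M^he_u\|_1\le1+h$. Hence $Z\le(L+1)^2$, and the query takes $\tilde O(q)$ expected time.

**Detection.** For each query, check whether a listed vertex is an on neighbor of $u$. If the query runs for $\ell$ steps, pause it and scan the neighbors of $u$ directly. Stop as soon as an on neighbor is found, and otherwise resume.

This increases the cost of a negative query by only an $\tilde O(1)$ factor. The first positive query costs $\tilde O(\ell)$ and finds a triangle with probability at least $2/3$.

The operations up to that query depend only on $G_0$, so the adversary is oblivious. Their expected total cost is

$$\tilde O\Big(nd^{3/2}+nd\cdot\frac dk\cdot t+nd\cdot\frac d\ell\cdot q\Big)=\tilde O(nd^{2-\eta}).$$

Stop after ten times this bound. The algorithm never reports a false triangle, and it finds an existing one with probability above $1/2$. Repetition amplifies this probability. ∎

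Take $\rho=1$ and $b<1$. Barring such a triangle algorithm, query time $\tilde O(Z/\delta)$ requires update exponent at least $(1-b)/a$. Theorem 1 attains this exponent, which equals 1 whenever $a+b=1$ and $a>0$.

## 7 Output-Sensitive Queries

We return to unweighted undirected graphs, with $a+b=1$ and $x=e_s$. The quantity $Z/\delta$ can be large even when very few entries are near the threshold. Let

$$K=|\{v:\pi(v)>(1-c)\delta\}|.$$

The next two theorems show that (2) also describes the cost of replacing $Z/\delta$ by $K$.

**Theorem 4.** *Fix $w$, $c$ and an integer $t\ge1$, and start from an edgeless graph. Against an oblivious adversary, there is a data structure with $\tilde O(n+mt)$ space and $\tilde O(t)$ expected amortized update time, with the following guarantee.*

*Given $s$, $\delta$, exponents with $a+b=1$, and an integer $q\ge1$, suppose that $t^aq^b\ge1/\delta$ or $t\ge1/\delta$. Then, with high probability, it returns a $(\delta,c)$-approximation in $\tilde O(K+q)$ time.*

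*Proof.* We may assume that $s$ is not isolated. All walks below have lengths drawn from $w$. Let $\kappa=\Theta(c^{-2}\log n)$ be a sufficiently large integer.

**Two estimators.** Store $\kappa td_v$ independent walks from each $v$, and let $C(v,s)$ of them end at $s$. At query time, draw $\kappa q$ fresh walks from $s$, and let $C'(v)$ of them end at $v$. Put

$$\theta_1(v)=\frac1{t\,d_v^ad_s^b},\qquad\theta_2(v)=\frac{(d_s/d_v)^a}q.$$

By Fact 1(3), both $\theta_1C(v,s)/\kappa$ and $\theta_2C'(v)/\kappa$ have mean $\pi(v)$. By a Chernoff bound, either estimator has error at most $\frac c{10}\max\{\pi(v),\delta\}$ with high probability, provided that its $\theta$ is at most $3\delta$.

If $t\ge1/\delta$, then $\theta_1\le\delta$. Otherwise,

$$\theta_1^a\theta_2^b=t^{-a}q^{-b}d_v^{-a}\le\delta.$$

In both cases, every $v$ has $\min\{\theta_1,\theta_2\}\le\delta$.

**Reporting.** Report the second estimate for each endpoint of a fresh walk that has $\theta_2\le\delta$.

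For the first estimate, give each $v$ a reference degree, as in [1]. It is a power of $1+c/100$ within a factor $1\pm c/10$ of $d_v$. At each $s$, group the vertices with $C(v,s)>0$ by reference degree, and sort each group by $C(v,s)$.

Let $\theta_1'$ be $\theta_1$ computed from the reference degree. In each group with $\theta_1'\le2\delta$, report vertices in decreasing order of $C(v,s)$ while

$$\theta_1'C(v,s)/\kappa\ge(1-c/2)\delta.$$

Each is reported with its first estimate. With high probability, this includes every $v$ with $\pi(v)>\delta$ and $\theta_1\le\delta$. It includes no $v$ with $\pi(v)\le(1-c)\delta$. There are $\tilde O(1)$ groups, so the query takes $\tilde O(K+q)$ time.

**Updates.** We maintain the walks as in [9, 10, 11].

- When an edge is inserted, mark each stored departure from an endpoint $u$ with probability $1/d_u$, using the new degree and geometric skips. Send each affected walk over the new edge at its first mark, and redraw the rest. Then add $\kappa t$ walks at each endpoint.
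- When an edge is deleted, discard the $\kappa t$ most recently created walks of each endpoint. Redraw every remaining walk that uses the edge, starting just before its first use.

After either rule, every step is uniform over the current neighbors. The walks thus remain independent and correctly distributed.

The starting counts are proportional to the stationary distribution. At each step, the expected number of departures from $u$ is therefore at most $\kappa td_u$, and the expected number of traversals of an edge is at most $2\kappa t$. So an update redraws $O(\kappa tL)$ walks in expectation.

When the reference degree of $v$ leaves its allowed range, reset it to the power nearest to $d_v$ and regroup the entries of $v$. This costs $\tilde O(td_v)$, which is charged to the $\Omega(cd_v)$ updates at $v$ since the last reset. ∎

The **OV conjecture** [20] concerns two sets of $N$ vectors in $\{0,1\}^{C\log N}$. It states that for every $\eta>0$ there is a constant $C$ for which no randomized $O(N^{2-\eta})$-time algorithm decides whether a vector of one set is orthogonal to a vector of the other.

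**Theorem 5.** *Assume the OV conjecture. Let $a+b=1$, $0\le\tau<1$ and $\rho\ge0$ be constants with $a\tau+b\rho<1$, and take $w_2=1$. There is a constant $c>0$ for which no data structure has all of the following, for all small $\delta$:*

- *initialization time $\tilde O(n\delta^{-\tau})$ on an edgeless graph;*
- *expected amortized update time $\tilde O(\delta^{-\tau})$;*
- *expected query time $\tilde O(K+\delta^{-\rho})$, listing each entry above $\delta$ with probability at least $2/3$.*

*Proof.* Since $\tau<1$, we may raise $\rho$ to $\max\{\rho,\tau\}$. Choose $\tau'>\tau$ and $\rho'>\max\{\rho,\tau'\}$ with $a\tau'+b\rho'<1$. Let $\epsilon>0$ be a small constant depending only on these exponents.

**The graph.** Given an OV instance, split the coordinates into $j=\lceil C/\epsilon\rceil$ chunks of nearly equal length. Split the first set into $\lceil N/\Delta\rceil$ blocks of at most $\Delta=\lceil N^{\tau'/\rho'}\rceil$ vectors.

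Create a *pattern* vertex for each block, each chunk and each bit string on that chunk. Their number is $R=O(N^{1+\epsilon}/\Delta)$. Create a vertex for each vector in the first set, adjacent to its $j$ patterns in its own block. Using $\Delta$ further padding vertices, raise the degree of every pattern to exactly $\Delta$.

**The operations.** For each vector $y$ in the second set, make a source $s$ adjacent to exactly those patterns that are orthogonal to $y$ on their chunk. Attach leaves to $s$ so that $d_s=R$. This takes $O(R)$ updates.

A vector vertex $v$ with $i$ patterns adjacent to $s$ has

$$\pi(v)=i\mu,\qquad\text{where }\mu=j^{-a}(\Delta+1)^{-1}R^{-b}.$$

It is orthogonal to $y$ exactly when $i=j$. Query with $\delta=(j-\frac12)\mu$ and $c=1/(2j)$.

An orthogonal vector has value above $\delta$. All other vectors have value at most $(j-1)\mu<(1-c)\delta$. So if no vector is orthogonal to $y$, only $s$ and the padding vertices can count towards $K$, and $K\le\Delta+1$.

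**The cost.** For small $\epsilon$ and large $N$,

$$1/\delta=O(\Delta^aN^{b+\epsilon})\le N^{1/\rho'}.$$

Hence $\delta^{-\tau}\le\Delta N^{-\eta}$ and $\Delta+\delta^{-\rho}=O(N^{1-\eta})$, for a constant $\eta>0$ independent of $C$ and $\epsilon$. Take $\epsilon\le\eta/2$.

As in Theorem 3, verify the listed vertices. Pause any query that reaches $N$ steps to check $y$ directly, and stop at the first orthogonal pair.

Up to the first positive query, there are $O(R\Delta+NR)=O(NR)$ updates and at most $N$ queries. Their expected cost is $\tilde O(N^{2-\eta/2})$, and that query finds a pair with probability at least $2/3$. A time cap and repetition give an OV algorithm with this running time.

If the data structure existed for every constant $c$, this would hold for every $C$, contradicting the conjecture. ∎

## 8 Conclusion

The exponents that normalize the adjacency matrix also determine how work can be divided between an index and a query. AGP-Split attains $t^aq^b=1/\delta$ on weighted directed dynamic graphs. We proved these exponents optimal for preprocessing time, for index size without in-neighbor access, and conditionally for update time. The same trade-off describes output-sensitive one-hot queries on unweighted undirected graphs, where its optimality rests on the OV conjecture.

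Three questions remain open: attaining the trade-off against an adaptive adversary, determining the index size when queries can read in-neighbor lists, and removing the assumptions from the update lower bounds.
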